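# The Label Complexity of Semisupervised Representation Learning based on Nearest Neighbor Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine what the SSRL-PL algorithm of Banijamali and Ghodsi learns when the data have $d$ noisy features and the labels it assigns are asymptotically no better than guesses. We give an asymptotically exact formula for the learned representation, valid for any number of unlabeled points. The representation can still be optimal, but the number of true labels needed has the kurtosis $\kappa$ of the noise in its exponent. For two classes with means $\pm\mu$, the labeled points alone need about $d/\mu^2$ labels. With abundant unlabeled data, the algorithm needs about $(d/\mu^6)^{(\kappa+1)/2}$. For Gaussian classes, unlabeled data therefore square the label complexity at constant separation, and reduce its exponent exactly when $\mu$ grows like a power larger than $d^{1/10}$. We also show that an intermediate amount of unlabeled data can destroy a representation that is optimal with less and with more, and that the algorithm can converge to the wrong subspace. Choosing neighbors by inner product removes the dependence on the kurtosis.

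## 1 Introduction

Labels are usually the costly part of a dataset, while unlabeled points are plentiful. A simple way to use an unlabeled point is to give it the labels of its nearest labeled neighbors and then run a supervised method. The SSRL-PL algorithm [4] does this for representation learning, and its guarantee is proportional to the error rate of the assigned labels. However, dimensionality reduction is most needed when there are many noisy features, and then nearest neighbors do little better than guessing. What does the algorithm learn from such labels, and how many true labels does it need?

**Prior Art:** With true labels, SSRL-PL is supervised PCA [5], which has a dimension-free generalization bound [3] and a high-dimensional analysis [15]. Self-training on Gaussian mixtures is well understood when the pseudo-labels come from a linear classifier [6, 10, 14]. The closest result is that of Oymak and Gulcu [10], who compute the exact angle between the class mean and a pseudo-labeled average. They also compare regularized self-training to power iteration, and a related spectral filter is found for linear regression in [17]. Label propagation with dense kernels is analyzed in [8], for sample sizes proportional to the dimension. The classical theory of nearest neighbor imputation keeps the dimension fixed [1].

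Many noisy features make neighbors uninformative [16]. They also create *hubs*, points that are neighbors of unusually many others [9, 12], and the kurtosis is known to govern this effect [2]. Inner products of centered data are a known remedy [13]. These works do not determine the representation learned from the resulting labels.

**Contribution:** We find the first-order asymptotics, constants included, of the matrix that SSRL-PL diagonalizes. Nearest neighbor labeling has two effects. It multiplies the covariance between features and labels by the covariance of the features. It also makes $l$ labels act like only about $l^{2/(\kappa+1)}$ labels. The competition between these effects decides whether unlabeled data help, in a regime where the bound of [4] is vacuous. To our knowledge, this is the first sharp label complexity for a representation learned from nearest neighbor labels in growing dimension. The second effect has no counterpart in the analyses of linear pseudo-labelers above.

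## 2 Background: The SSRL-PL Algorithm

Let the columns of $X$ be $x_1,\dots,x_n$. The first $l$ points are labeled and the other $u=n-l$ are not. A label from one of $C$ classes is written as an indicator row vector $\mathbf y$.

**Definition 1.** Fix $k\ge1$, $\gamma\ge0$ and $\lambda\in\{0,1\}$, and let
$$S(x,x_i)=x^\top x_i-\tfrac\lambda2\|x_i\|^2 .$$
The label assigned to an unlabeled point $x$ is the average of the labels of the $k$ labeled points with the largest $S(x,x_i)$, with weights proportional to $\exp(\gamma S(x,x_i)/d)$. Here $d$ is the number of noisy features.

The case $\lambda=1$ is SSRL-PL, with Euclidean neighbors and an RBF similarity of fixed bandwidth on the rescaled points $x/\sqrt d$. We call $\lambda=0$ the *inner product version*.

**Definition 2.** With $H_n=I-\frac1n\mathbf 1\mathbf 1^\top$, the empirical Hilbert-Schmidt Independence Criterion (HSIC) of a mapping $V$ and a label matrix $Y$ is
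$$f_X(V,Y)=(n-1)^{-2}\|V^\top XH_nY\|_F^2,\qquad V^\top V=I_p .$$
Let $Y_p$ contain the known and assigned labels, and let $Y_n$ contain all the true labels. The algorithm returns a maximizer $V^\dagger$ of $f_X(\cdot,Y_p)$. We write $V^*$ for a maximizer of $f_X(\cdot,Y_n)$.

Thus $V^\dagger$ consists of the top $p$ left singular vectors of $XH_nY_p$. The known guarantee concerns winner-take-all (WTA) labeling, which agrees with Definition 1 when $k=1$.

**Theorem 1** ([4]). *For data in the unit ball and WTA labels with error rate $P_e^{\rm WTA}$,*
$$\sqrt{f_X(V^*,Y_n)}-\sqrt{f_X(V^\dagger,Y_n)}\le\frac{2(2+\sqrt2)\,u}{n-1}\,P_e^{\rm WTA}.$$

## 3 Model

The samples $(x_i,\mathbf y_i)$ are iid, and $x_i=(t_i,z_i)\in\mathbb R^r\times\mathbb R^d$. We let $d\to\infty$ with $r,C,k,\gamma$ fixed. Throughout, $c>0$ denotes a constant independent of $d$.

**Noisy Features:** The vector $z$ is independent of $(t,\mathbf y)$. Its coordinates are iid with variance one and a fixed even density $q$, such that $e^{c\xi^2}q(\xi)$ has bounded variation on $\mathbb R$. Their fourth moment is $\kappa$. This includes the Gaussian law ($\kappa=3$), the uniform law ($\kappa=9/5$), and symmetric finite Gaussian mixtures, which realize every $\kappa>1$.

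**Informative Features:** The law of $(t,\mathbf y)$ may depend on $d$. We assume only that $\mathbf Et=0$ and $\mathbf E\exp(c\|t\|^2/\Delta^2)\le2$ for a scale $\Delta$. Put
$$\tilde{\mathbf y}=\mathbf y-\mathbf E\mathbf y,\qquad \Sigma=\mathbf E\,tt^\top,\qquad B=\mathbf E\,t\tilde{\mathbf y},\qquad \Pi=\mathbf E\,\tilde{\mathbf y}^\top\tilde{\mathbf y}.$$

**Sample Sizes:** For a fixed $\epsilon>0$,
$$1\le\Delta\le d^{1/4-\epsilon},\qquad d^{\epsilon}\le l\le d^{1/\epsilon}.$$
The number $u\ge0$ of unlabeled points is unrestricted.

Our results use the constants
$$\rho=\lambda\,\frac{\kappa-1}{\kappa+3},\qquad b=\frac1{1+\rho},\qquad \alpha=\frac{1-\rho}{1+\rho}=2b-1,$$
together with a *gain* $\theta$ and an *effective number of labels* $l_*$:
$$\theta=\sqrt{\frac{2(1-\rho)\log l}{d}},\qquad l_*=\sqrt{1-\rho^2}\,\Big(\frac{k!}{\Gamma(k+b)}\Big)^2(4\pi\log l)^{1-b}\;l^{\alpha}.\tag{1}$$
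For SSRL-PL, $\alpha=2/(\kappa+1)$. For the inner product version, $l_*=l$.

## 4 Exact Performance of the SSRL-PL Algorithm

We first describe the average contribution of one unlabeled point. Let $x=(t,g)$ be a fresh point, which we call a *query*, with noisy part $g$. Let $\hat{\mathbf y}=\hat{\mathbf y}(x)$ be its assigned label minus $\mathbf E\mathbf y$. We write $\mathbf E_x$ for the expectation over the query with the labeled sample fixed.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function, and let $M$ be the $k$-th largest of $l-1$ independent standard normal variables. Define
$$N_i=\frac{d-\|z_i\|^2}{\sqrt{(\kappa-1)d}},\qquad \omega(v)=\frac1k\,\mathbf E\,\varphi\Big(\frac{M-\sqrt\rho\,v}{\sqrt{1-\rho}}\Big),\qquad \omega_i=\omega(N_i).$$

**Lemma 2.** *In the model of Section 3:*

*(a)* $\mathbf E_x[t\hat{\mathbf y}]=\theta\,\Sigma B+o_P(\theta\Delta^3)$.

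*(b)* $\mathbf E_x[g\hat{\mathbf y}]=d^{-1/2}\sum_{i\le l}\omega_iz_i\tilde{\mathbf y}_i+o_P(\theta\sqrt{d/l_*})$, *with the error in Frobenius norm.*

*(c)* $\mathbf E_x\hat{\mathbf y}=o_P(1)$ *and* $\mathbf E_x\hat{\mathbf y}^\top\hat{\mathbf y}=\Pi/k+o_P(1)$. *Moreover, $\hat{\mathbf y}=\hat{\mathbf y}^0+o_P(1)$, where $\hat{\mathbf y}^0$ depends on the query only through $g$.*

By (c), the assigned label is asymptotically independent of the true label. For $k=1$ and equiprobable classes, $P_e^{\rm WTA}\to1-1/C$, so Theorem 1 is vacuous once $u\ge l$. Part (a) identifies the faint signal that remains. In part (b), $\omega_i$ measures the influence of the $i$-th labeled point. When $\rho>0$, the hubs are the points of unusually small norm.

The following theorem is our main result.

**Theorem 3.** *In the model of Section 3, let $P$ be the first $r$ rows of $XH_nY_p$ and $Q$ the remaining $d$ rows. Then*
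$$P=(lI+u\theta\,\Sigma)B+o_P(u\theta\Delta^3)+O_P(\Delta\sqrt n),$$
$$Q^\top Q=\nu^2\big(\Pi+o_P(1)\big),\qquad\text{where}\quad \nu^2=d\Big(l+\frac uk+\frac{u^2\theta^2}{l_*}\Big).$$

The first two terms of $\nu^2$ are the sampling noise of the labeled and unlabeled points. The third is noise from the labeled sample that has been copied to the unlabeled points. It grows like the squared signal, so more unlabeled data cannot average it away.

### 4.1 Two Classes

Let $r=p=1$ and $t=\mu y+\xi$. Here $y=\pm1$ is an equiprobable class label, $\xi$ is independent with density $q$, and $1\le\mu\le d^{1/4-\epsilon}$. The correct direction is the first coordinate vector $e_1$. Since the algorithm commutes with rotations, the Gaussian case covers spherical Gaussian classes with means $\pm\mu$ times any unit vector.

**Corollary 4.** *In this model,*
$$\langle V^\dagger,e_1\rangle^2=\frac{R}{1+R}+o_P(1),\qquad R=\frac{\mu^2\big(l+u\theta(1+\mu^2)\big)^2}{d\,\big(l+u/k+u^2\theta^2/l_*\big)}.\tag{2}$$
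*If $n\mu^2/d\to\infty$, then $f_X(V^\dagger,Y_n)/f_X(V^*,Y_n)$ also equals $R/(1+R)+o_P(1)$. Put*
$$R_0=\frac{\mu^2l}{d},\qquad R_\infty=\frac{\mu^2(1+\mu^2)^2\,l_*}{d}.$$
*Then $R=R_0$ for $u=0$, $R\sim R_\infty$ for $u\ge ld$, and $R\le R_0+R_\infty$ for every $u$.*

So the algorithm recovers the direction if and only if $R\to\infty$. With $u\ge ld$, this means $l_*\gg d/\mu^6$.

### 4.2 The Limiting Subspace

**Corollary 5.** *Let the law of $(t,\mathbf y)$ be fixed, $u\ge ld$ and $l_*/d\to\infty$. Suppose the $p$-th singular value of $\Sigma B$ exceeds the next one. Then the span of $V^\dagger$ converges in probability to the top $p$-dimensional left singular space of $\Sigma B$, inside $\mathbb R^r\times\{0\}$. If $C=2$, $p=1$ and $v$ is the first column of $B$, then*
$$\frac{f_X(V^\dagger,Y_n)}{f_X(V^*,Y_n)}\to\frac{(v^\top\Sigma v)^2}{\|v\|^2\,\|\Sigma v\|^2}\quad\text{in probability.}$$

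The supervised objective asks for the singular vectors of $B$. The algorithm finds those of $\Sigma B$, however large the degree of the polynomial number of labels.

## 5 Examples

In this section, we evaluate the formulas above in three situations. All statements are asymptotic consequences of Corollaries 4 and 5.

### 5.1 When Unlabeled Data Help

Take two classes with $\mu$ fixed. The labeled points alone recover the direction if and only if $l\gg d$. With $u\ge ld$, SSRL-PL recovers it if and only if
$$l\gg\frac{d^{(\kappa+1)/2}}{(\log d)^{(\kappa-1)/4}}.$$
For Gaussian classes the threshold is $d^2/\sqrt{\log d}$. For example, with $l=d^{3/2}$, adding the unlabeled points turns an asymptotically optimal direction into an asymptotically orthogonal one.

Now let $\mu^2=d^a$ with $0\le a<1/2$, and let $l=d^\chi$ with $\chi>0$. The direction is recovered when $\chi$ is above the critical value in Table 1, and the output is asymptotically orthogonal to it when $\chi$ is below.

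**Table 1:** Critical label exponents. The semi-supervised rows assume $u\ge ld$.

| Method | Critical $\chi$ | Smaller than $1-a$ exactly when |
|---|---|---|
| Labeled points only | $1-a$ | |
| SSRL-PL, kurtosis $\kappa$ | $\frac{\kappa+1}2(1-3a)$ | $a>\frac{\kappa-1}{3\kappa+1}$ |
| SSRL-PL, Gaussian noise | $2(1-3a)$ | $a>1/5$ |
| SSRL-PL, uniform noise | $\frac75(1-3a)$ | $a>1/8$ |
| Inner product version | $1-3a$ | $a>0$ |

Below the threshold in the last column, no choice of $u$ improves the exponent, because $R\le R_0+R_\infty$. For $a\ge1/3$, any positive power of $d$ is enough labels, although the assigned labels are asymptotically guesses.

### 5.2 An Intermediate Amount of Unlabeled Data

Take SSRL-PL on Gaussian classes with $\mu^2=d^{1/4}$, $l=d^{7/8}$ and $u=d^v$. Up to logarithmic factors, (2) gives
$$R\approx\frac{d^{1/4}\,(d^{7/8}+d^{v-1/4})^2}{d\,(d^{7/8}+d^v+d^{2v-23/16})}.$$
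The fraction of the optimal HSIC that is attained tends to one for $v<1$, to zero for $1<v<5/4$, and to one again for $v>5/4$.

### 5.3 Correlated Features

For small $\eta>0$, take two equiprobable Gaussian classes in $\mathbb R^2$ with means $\pm(\eta,1)$. Choose their common covariance so that $\Sigma=\mathrm{diag}(\eta^{-2},2)$, and append the noisy features. Under the conditions of Corollary 5, the algorithm attains in the limit at most a fraction $9\eta^2$ of the optimal HSIC. The labeled points alone attain all of it, since $l\gg d$.

## 6 Conclusion

We derived the exact high-dimensional performance of SSRL-PL in a model with independent noisy features. The assigned labels have chance accuracy throughout this model, yet the representation ranges from optimal to useless. Its quality is decided by the amplified signal $\Sigma B$ and the effective number of labels $l_*$. Inner product neighbors restore $l_*=l$, but keep the bias toward $\Sigma B$.

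These results describe the linear algorithm with fixed $k$, and are not lower bounds for other methods. Growing $k$, dependent noisy features, and the kernelized algorithm remain open.

## A Proofs

Let $L=\log d$. The notation $\tilde O(\cdot)$ hides a fixed power of $L$. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$. In the proofs of the lemmas, all variables have polynomially bounded moments. By Cauchy-Schwarz, events of negligible probability therefore contribute negligibly to expectations, and we omit such terms. No union bound is taken over the unlabeled points.

We use the Efron-Stein inequality in the form $\mathbf E\|Z-\mathbf EZ\|^2\le\sum_i\mathbf E\|Z-Z_i\|^2$. Here $Z$ is a function of independent variables, and $Z_i$ is any function of all but the $i$-th.

Both $v^\top g$, for a unit vector $v$, and $\|t\|/\Delta$ are uniformly sub-Gaussian. Truncating them at $L$ shows that, for any uniformly bounded random row vector $F\in\mathbb R^C$ and up to negligible terms,
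$$\|\mathbf E\,gF\|\le O(L)\,\mathbf E\|F\|,\qquad \|\mathbf E\,tF\|\le O(L\Delta)\,\mathbf E\|F\|.\tag{3}$$
The same holds conditionally on any part of the labeled sample.

### A.1 A Local Limit Theorem

The next lemma follows the classical tilting method [11]. We prove it because we need uniformity in the coefficients.

**Lemma 6.** *Let $m\in\{1,2\}$, let $\xi_j$ be iid with density $q$, and let*
$$W=d^{-1/2}\sum_{j=1}^d\big(a_j\xi_j+a_0(\xi_j^2-1)\big),$$
*where $a_0\in\mathbb R^m$ is fixed and $\|a_j\|\le2L$. Suppose $\mathrm{Cov}\,W=K+\tilde O(d^{-1/2})$ for a fixed positive definite $K$. Then $\mathbf P(\|W\|>s)\le e^{-cs^2}$ for $L\le s\le L^2$. Uniformly on $\|w\|\le L^2$, the density of $W$ is $1+\tilde O(d^{-1/2})$ times the $N(0,K)$ density.*

*Proof.* Let $\Lambda(v)=\log\mathbf Ee^{v^\top W}$ for $\|v\|=O(L^2)$. Under the law tilted by $e^{v^\top W}$, the $\xi_j$ are independent. Their densities are proportional to $q(\xi)e^{v_1\xi+v_2\xi^2}$, with coefficients $v_1,v_2=\tilde O(d^{-1/2})$. These densities have uniformly Gaussian tails and uniformly bounded variation, and they converge to $q$ in $L^1$ uniformly in $j$.

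In particular, the third absolute moments of the summands of $W$ add up to $\tilde O(d^{-1/2})$. This bounds the third derivatives of $\Lambda$, so up to errors $\tilde O(d^{-1/2})$,
$$\Lambda(v)=\tfrac12v^\top Kv,\qquad\nabla\Lambda(v)=Kv,\qquad\nabla^2\Lambda(v)=K.$$
The tail estimate follows from the Chernoff bound.

We claim that each tilted variable satisfies
$$|\mathbf E\,e^{i(\eta_1\xi_j+\eta_2\xi_j^2)}|\le(1+\|\eta\|^2)^{-c}\qquad(\eta\in\mathbb R^2).\tag{4}$$
Near zero, this follows from the nondegenerate covariance of $(\xi_j,\xi_j^2)$. On a compact annulus, it follows from $L^1$ convergence and the fact that $q$ is a density.

For large $\|\eta\|$ we use van der Corput's lemma. For an amplitude of bounded variation and a quadratic phase $\phi$ on an interval, it bounds the integral by both $O(|\phi''|^{-1/2})$ and $O(1/\min|\phi'|)$. If $|\eta_2|\ge\|\eta\|^{1/2}$, use the first bound. Otherwise $|\phi'|\ge\|\eta\|/2$ on $|\xi|\le\|\eta\|^{1/4}$, so use the second bound there and the Gaussian tail outside. Both cases give $O(\|\eta\|^{-1/4})$, which proves (4).

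Now take $v=K^{-1}w$. The density of $W$ at $w$ is $e^{\Lambda(v)-v^\top w}$ times the tilted density at $w$. For $\|\zeta\|\le L$, the tilted characteristic function of $W-w$ is $e^{-\zeta^\top K\zeta/2}+\tilde O(d^{-1/2})$.

For general $\zeta$, put $r_j=(\zeta^\top a_j)^2+(\zeta^\top a_0)^2$. Then $r_j\le5L^2\|\zeta\|^2$ and $\sum_jr_j\ge cd\|\zeta\|^2$. By (4) and concavity of the logarithm, the characteristic function has modulus at most
$$\prod_j(1+r_j/d)^{-c}\le(1+\|\zeta\|^2/d')^{-c'd'},\qquad d'=d/(5L^2).$$
The integral of this over $\|\zeta\|>L$ is negligible. Fourier inversion shows that the tilted density at $w$ is $(2\pi)^{-m/2}(\det K)^{-1/2}+\tilde O(d^{-1/2})$. ∎

### A.2 Neighbors of Two Queries

Put $\sigma^2=d/(1-\rho)$. For a query $x=(t,g)$ we have $S(x,x_i)=\sigma(s_i+h_i)-\lambda d/2$, where
$$s_i=\sqrt{1-\rho}\,\frac{g^\top z_i}{\sqrt d}+\sqrt\rho\,N_i,\qquad h_i=\frac{t^\top t_i-\lambda\|t_i\|^2/2}{\sigma}.$$
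Outside a negligible event, $\|t\|$ and all $\|t_i\|$ are at most $L\Delta$. Then $|h_i|\le\delta:=2L^2\Delta^2/\sigma$. Note that $d^{-1/2}\le\delta=\tilde O(d^{-2\epsilon})$.

Call $g\in\mathbb R^d$ *regular* if $\|g\|_\infty\le L$ and $|\|g\|^2-d|\le L\sqrt d$. Call a pair $g,g'$ regular if both are regular and $|g^\top g'|\le L\sqrt d$. By Bernstein's inequality, independent noise vectors fail these conditions with negligible probability. Primes will refer to a second, independent query with the same labeled sample.

Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$. In the sense of Lemma 6:

1. Given a regular $g$, the $s_i$ are iid with approximate density $\varphi$.
2. Given a regular pair, the $(s_i,s_i')$ are iid with approximate density $\varphi_\rho$.
3. Given a regular $z_1$, the sum $g^\top z_1/\sqrt d$ has approximate density $\varphi$, even with one term omitted.
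4. $N_i$ has approximate density $\varphi$.

For fact 2, take $a_j=\sqrt{1-\rho}\,(g_j,g_j')$ and $a_0=-\frac\lambda2\sqrt{1-\rho}\,(1,1)$, and use $\mathbf E\xi^3=0$. The other facts are the corresponding scalar cases. We also need the identity
$$\varphi_\rho(s,s')=\frac{(2\pi)^{b-1}}{\sqrt{1-\rho^2}}\,\big(\varphi(s)\varphi(s')\big)^b\exp\Big(-\frac{\rho(s-s')^2}{2(1-\rho^2)}\Big).\tag{5}$$

Define $\tau_0$ by $l\bar\Phi(\tau_0)=L^2$, and let $J=[\tau_0-1/L,\,L]$. Call $i$ *active* if $s_i\in J$, and denote this event by $A_i$.

By fact 1 and a binomial tail bound, outside a negligible event at least $k+2$ of the $s_i$ exceed $\tau_0$ and none exceeds $L$. Since $2\delta<1/L$, the top $k$ indices are then active, whether we rank by $s_i$ or by $s_i+h_i$. This stays true after deleting one labeled point.

Let $T$ be the event that two distinct active indices satisfy $|s_i-s_j|\le2\delta$. Outside $T$, the two rankings agree on the active indices.

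**Lemma 7.** *We have $\mathbf P(T)=\tilde O(\delta)$, and*
$$\mathbf P(A_1A_1')=\tilde O(l^{-1-\alpha}),\qquad \mathbf P(A_1A_2A_1'A_2')=\tilde O(l^{-2-2\alpha}),\qquad \mathbf P(A_1TA_1'T')=\tilde O(\delta^2l^{-1-\alpha}).$$

*Proof.* Condition on a regular pair. The density of $s_i$ on $J$ is $\tilde O(1/l)$. By (5), the density of $(s_i,s_i')$ on $J^2$ is $\tilde O(l^{-1-\alpha})$. Independence over $i$ gives the first three bounds.

For the last, take a union over the nearly tied pairs $\{i,j\}$ and $\{i',j'\}$ of the two queries. Put $I=\{1,i,j\}$, $I'=\{1,i',j'\}$ and $m=|I\cup I'|$. Consider the scores of $I$ for the first query and of $I'$ for the second. Since $1\in I\cap I'$, their joint density is $\tilde O(l^{-m-\alpha})$ when they all lie in $J$. The two ties constrain different variables, so they define a set of volume $\tilde O(\delta^2)$. For each $m\le5$ there are $O(l^{m-1})$ choices of indices. ∎

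We can couple $M$ to the scores. Let $\bar F_g$ be the tail function of $s_i$ given $g$, and put $s_i^*=\bar\Phi^{-1}(\bar F_g(s_i))$. The variables $s_2^*,\dots,s_l^*$ are iid standard normal and independent of $(x,x_1,\mathbf y_1)$. We take $M$ to be their $k$-th largest.

For regular $g$, Lemma 6 gives $\bar F_g=\bar\Phi\cdot(1+\tilde O(d^{-1/2}))$ on $J$. Hence $s_i^*=s_i+\tilde O(d^{-1/2})$ for active $i$. Let $M_0$ and $M_1$ be the $k$-th largest of $s_i$ and of $s_i+h_i$, respectively, over $2\le i\le l$. Outside a negligible event,
$$M_0=M+\tilde O(d^{-1/2}),\qquad M_1=M+\tilde O(\delta),\qquad |M|\le2L.\tag{6}$$

### A.3 The Weights of the Labeled Points

For $k=1$, the second moment below is essentially the Gaussian calculation for the probability that two correlated vectors have their maximum at the same index, known from [7].

**Lemma 8.** *We have*
$$\mathbf E\varphi(M)\sim\frac{k\sqrt{2\log l}}{l},\qquad \mathbf E\omega_1=\tilde O(1/l),\qquad l\,\mathbf E\omega_1^2\sim\frac{d\theta^2}{l_*}.$$
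*For some $\beta\in(2,4)$, also $l\,\mathbf E\omega_1^\beta=o\big((l\,\mathbf E\omega_1^2)^{\beta/2}\big)$.*

*Proof.* Let $\tau=\sqrt{2\log l}$. The variable $\bar\Phi(M)$ is $\mathrm{Beta}(k,l-k)$. So $l\bar\Phi(M)$ converges to $\mathrm{Gamma}(k)$ in law and in all positive moments. By Mills' ratio, $M/\tau\to1$ and $M-M'\to0$ in probability, where $M'$ is an independent copy.

Also, $\varphi(s)\le(1+|s|)\bar\Phi(s)$, and all moments of $M/\tau$ are bounded. Hence $l\varphi(M)/\tau$ converges to $\mathrm{Gamma}(k)$ in law and in all positive moments. This gives the first claim.

By fact 4, we may compute the moments of $\omega_1$ with $N_1$ standard normal. Gaussian integration gives
$$\int\omega\varphi=\frac{\sqrt{1-\rho}}k\,\mathbf E\varphi(M),\qquad\int\omega^2\varphi=\frac{1-\rho}{k^2}\,\mathbf E\varphi_\rho(M,M').$$
The exponential factor in (5), evaluated at $(M,M')$, is at most one and tends to one in probability. Therefore
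$$\mathbf E\varphi_\rho(M,M')\sim\frac{(2\pi)^{b-1}}{\sqrt{1-\rho^2}}\Big(\frac\tau l\Big)^{2b}\Big(\frac{\Gamma(k+b)}{\Gamma(k)}\Big)^2.$$
Together with (1), these formulas prove the second and third claims.

Finally, Jensen's inequality and Gaussian integration give
$$\int\omega^\beta\varphi\le\mathbf E\exp\Big(-\frac{\beta M^2}{2(1+(\beta-1)\rho)}\Big)=\tilde O\big(l^{-\beta/(1+(\beta-1)\rho)}\big).$$
Thus $l\,\mathbf E\omega_1^\beta/(l\,\mathbf E\omega_1^2)^{\beta/2}=\tilde O(l^{\psi(\beta)})$, where
$$\psi(\beta)=1-\frac{\beta}{1+(\beta-1)\rho}+\frac{\alpha\beta}2.$$
We have $\psi(2)=0$ and $\psi'(2)=\alpha(\frac12-b)<0$. Any $\beta$ slightly above $2$ works. ∎

### A.4 Proof of Lemma 2

Let $\hat{\mathbf y}^0$ be the unweighted average of $\tilde{\mathbf y}_i$ over the $k$ largest $s_i$, and let $D=\hat{\mathbf y}-\hat{\mathbf y}^0$.

**Step 1: Part (c).** Outside a negligible event, the weights in Definition 1 are $1/k+\tilde O(d^{-1/2})$. Hence
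$$\|D\|\le O(1)\,\mathbf 1_T+\tilde O(d^{-1/2}),\tag{7}$$
and $D=o_P(1)$ by Lemma 7.

The index set defining $\hat{\mathbf y}^0$ is independent of the labels. So $\hat{\mathbf y}^0$ has mean zero and second moment $\Pi/k$. By Lemma 7, the index sets of two queries are disjoint with probability $1-\tilde O(l^{-\alpha})$. The variances of $\mathbf E_x\hat{\mathbf y}^0$ and $\mathbf E_x\hat{\mathbf y}^{0\top}\hat{\mathbf y}^0$ therefore tend to zero. This proves (c).

**Step 2: Fluctuations of $D$.** Let $D^-$ be $D$ computed without the first labeled point. Outside a negligible event, $D^-$ also satisfies (7), and $D=D^-$ unless $A_1$ holds. So
$$\|D-D^-\|\le\mathbf 1_{A_1}\big(O(1)\mathbf 1_T+\tilde O(d^{-1/2})\big).$$
Write the square of $\mathbf E_x$ as an expectation over two queries. Lemma 7 gives
$$\mathbf E\big(\mathbf E_x\|D-D^-\|\big)^2=\tilde O(\delta^2l^{-1-\alpha}).$$
By (3) and Efron-Stein, the total variances satisfy
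$$\mathrm{Var}\,\mathbf E_x[gD]=\tilde O(\delta^2l^{-\alpha})=o(d\theta^2/l_*),\qquad \mathrm{Var}\,\mathbf E_x[tD]=\tilde O(\Delta^2\delta^2l^{-\alpha})=o(\theta^2\Delta^6).\tag{8}$$

**Step 3: Part (a).** Since $t$ is centered and independent of $g$, we have $\mathbf E_x[t\hat{\mathbf y}^0]=0$. By (8), it remains to compute $\mathbf E[t\hat{\mathbf y}]$.

First let $\gamma=0$. Point 1 is selected exactly when $s_1+h_1>M_1$. Given $x$, the variables $s_1$, $M_1$ and $(t_1,\mathbf y_1)$ are independent. Since $\mathbf E\tilde{\mathbf y}_1=0$,
$$\mathbf E[\hat{\mathbf y}\mid x]=\frac lk\,\mathbf E\Big[\tilde{\mathbf y}_1\big(\bar F_g(M_1-h_1)-\bar F_g(M_1)\big)\,\Big|\,x\Big].$$
By fact 1 and (6), the difference of tails is $h_1\varphi(M)(1+\tilde O(\delta))$ outside a negligible event. Lemma 8 then gives
$$\mathbf E[t\hat{\mathbf y}]=(1+o(1))\sqrt{2\log l}\;\mathbf E[t\,h_1\tilde{\mathbf y}_1]+\tilde O(\Delta\delta^2).$$
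The term $\|t_1\|^2$ in $h_1$ contributes nothing, because $\mathbf Et=0$. Thus $\mathbf E[t\,h_1\tilde{\mathbf y}_1]=\Sigma B/\sigma$. As $\|\Sigma B\|=O(\Delta^3)$, the right side is $\theta\Sigma B+o(\theta\Delta^3)$.

For $\gamma>0$, let $G$ be the weighted assigned label minus the unweighted one. Let $G^0$ be the same difference with every $h_i$ replaced by zero, so that $\mathbf E[tG^0]=0$. Outside a negligible event, both are $\tilde O(d^{-1/2})$. Outside $T$, they use the same indices and their weights differ by $O(\delta d^{-1/2})$. Hence
$$\|\mathbf E[tG]\|=\tilde O\big(\Delta d^{-1/2}(\mathbf P(T)+\delta)\big)=o(\theta\Delta^3),$$
which proves (a).

**Step 4: Part (b).** Changing the signs of $g$ and of all the $z_i$ preserves their law and leaves $D$ unchanged. So $\mathbf E[gD]=0$, and by (8) we may replace $\hat{\mathbf y}$ by $\hat{\mathbf y}^0$. Now
$$\mathbf E_x[g\hat{\mathbf y}^0]=\sum_{i\le l}w_i\tilde{\mathbf y}_i,\qquad w_i=\tfrac1k\,\mathbf E_x\big[g\,\mathbf 1\{s_i\text{ is among the }k\text{ largest}\}\big].$$
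The $\tilde{\mathbf y}_i$ are centered, independent, and independent of the $z_i$. It therefore suffices to prove
$$l\,\mathbf E\big\|w_1-\omega_1z_1/\sqrt d\big\|^2=o(d\theta^2/l_*).\tag{9}$$

Outside a negligible event, deleting a point $j\ge2$ changes the indicator in $w_1$ only if $1$ and $j$ are both active. Apply Efron-Stein conditionally on $z_1$, followed by (3) and Lemma 7:
$$l\,\mathbf E\|w_1-\mathbf E[w_1\mid z_1]\|^2=l^2\,\tilde O(l^{-2-2\alpha})=o(d\theta^2/l_*).\tag{10}$$

Next fix a regular $z_1$. We have $\mathbf E[w_1\mid z_1]=k^{-1}\mathbf E[g\mathbf 1\{s_1>M_0\}\mid z_1]$. Put
$$U=g^\top z_1/\sqrt d,\qquad v=(M-\sqrt\rho N_1)/\sqrt{1-\rho}.$$
Then $\{s_1>M\}=\{U>v\}$, and $v$ is independent of $g$. Outside a negligible event, $|v|=O(L)$. By (6), replacing $M_0$ by $M$ changes the indicator only when $|U-v|=\tilde O(d^{-1/2})$. By fact 3 and (3), the resulting error has norm $\tilde O(d^{-1/2})\,\omega_1$.

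Let $\bar F_j$ be the tail function of $U$ with its $j$-th term omitted. For fixed $v=O(L)$, fact 3 gives
$$\mathbf E[g_j\mathbf 1\{U>v\}]=\mathbf E\Big[g_j\Big(\bar F_j\big(v-g_jz_{1j}/\sqrt d\big)-\bar F_j(v)\Big)\Big]=\frac{z_{1j}}{\sqrt d}\,\varphi(v)\big(1+\tilde O(d^{-1/2})\big).$$
Averaging over $M$, we obtain
$$\big\|\mathbf E[w_1\mid z_1]-\omega_1z_1/\sqrt d\big\|=\tilde O(d^{-1/2})\,\omega_1$$
up to a negligible term. With Lemma 8 and (10), this proves (9). ∎

### A.5 Proof of Theorem 3

Since $H_n\mathbf 1=0$, we may center all label vectors at $\mathbf E\mathbf y$. Then
$$XH_nY_p=\sum_{i\le l}x_i\tilde{\mathbf y}_i+\sum_{j>l}x_j\hat{\mathbf y}(x_j)-\Big(\sum_{i\le n}x_i\Big)\bar{\mathbf y},$$
where $\bar{\mathbf y}$ is the average of the $n$ centered label vectors. Given the labeled sample, the terms with $j>l$ are iid. By Lemma 2(c) and Chebyshev's inequality, $\bar{\mathbf y}=o_P(1)$. The last term thus contributes $o_P(\Delta\sqrt n)$ to $P$ and $o_P(\sqrt{dn})$ to $Q$. We will repeatedly use $\nu^2\ge dn/k$.

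The two sums contribute $lB+u\,\mathbf E_x[t\hat{\mathbf y}]+O_P(\Delta\sqrt n)$ to $P$. Lemma 2(a) gives the first assertion.

By Lemma 2(b), $Q=Q_0+Q_1+o_P(\nu)$, where
$$Q_0=\sum_{i\le l}c_iz_i\tilde{\mathbf y}_i,\qquad c_i=1+\frac{u\,\omega_i}{\sqrt d},\qquad Q_1=\sum_{j>l}\big(z_j\hat{\mathbf y}(x_j)-\mathbf E_x[g\hat{\mathbf y}]\big).$$

**The matrix $Q_0$.** Lemma 8 gives
$$dl\,\mathbf Ec_1^2=dl+\tilde O(u\sqrt d)+(1+o(1))\frac{du^2\theta^2}{l_*}=d\Big(l+\frac{u^2\theta^2}{l_*}\Big)+o(\nu^2).$$
It also gives $l\,\mathbf Ec_1^\beta=o((l\,\mathbf Ec_1^2)^{\beta/2})$.

The von Bahr-Esseen inequality states that $\mathbf E|\sum Z_i|^s\le2\sum\mathbf E|Z_i|^s$ for independent centered $Z_i$ and $1\le s\le2$. With $s=\beta/2$, it yields
$$\sum_ic_i^2\,\tilde{\mathbf y}_i^\top\tilde{\mathbf y}_i=l\,\mathbf Ec_1^2\,\big(\Pi+o_P(1)\big).$$
Outside a negligible event, $z_1,\dots,z_l$ are regular. So the terms $i=j$ in $Q_0^\top Q_0$ add up to $dl\,\mathbf Ec_1^2\,(\Pi+o_P(1))$.

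Terms with $i\ne j$ are uncorrelated unless they have the same pair of indices. Each entry of their sum therefore has second moment at most $2l^2\|\mathbf E\,c_1^2z_1z_1^\top\|_F^2$. Since $c_1$ depends only on $\|z_1\|$, invariance under sign changes and permutations gives
$$\mathbf E\,c_1^2z_1z_1^\top=d^{-1}\mathbf E[c_1^2\|z_1\|^2]\,I_d=(1+o(1))\,\mathbf Ec_1^2\,I_d.$$
These terms thus contribute $O_P(\sqrt d\,l\,\mathbf Ec_1^2)=o_P(\nu^2)$.

**The matrix $Q_1$.** Condition on the labeled sample. The summands of $Q_1$ are iid and centered. The entries of $\hat{\mathbf y}$ lie in $[-1,1]$, so each column of a summand has covariance at most $I_d$, and $\|\mathbf E_x[g\hat{\mathbf y}]\|=O(1)$.

It follows that $Q_0^\top Q_1=O_P(\nu\sqrt u)$, and that the terms of $Q_1^\top Q_1$ with distinct indices add up to $O_P(u\sqrt d)$. The terms with equal indices fluctuate by $O_P(d\sqrt u)$. By Lemma 2(c), their conditional mean is
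$$u\,\mathbf E_x\big[\|g\|^2\hat{\mathbf y}^\top\hat{\mathbf y}\big]+O(u)=ud\,\big(\Pi/k+o_P(1)\big).$$
All the error terms are $o_P(\nu^2)$. Adding the contributions of $Q_0$ and $Q_1$ proves the theorem. ∎

### A.6 Proofs of the Corollaries

Since $\mathbf E\|x\|^2=O(d)$, a second moment bound gives
$$XH_nY_n=n\begin{pmatrix}B\\0\end{pmatrix}+O_P(\sqrt{nd}).\tag{11}$$
If $u\ge ld$, then $u\theta\gg l$ and $u\theta^2\gg l$. Since $l_*=O(l)$, in this case
$$\nu^2\sim du^2\theta^2/l_*.\tag{12}$$

*Proof of Corollary 4.* Here $\Delta=\mu$, $\Sigma=1+\mu^2$, $B=(\mu/2,-\mu/2)$ and $\Pi_{11}=1/4$. Each row of $Y_p$ sums to one, so the two columns of $XH_nY_p$ are opposite. Hence $V^\dagger$ is proportional to the first column.

By Theorem 3, the first coordinate of that column, divided by the norm of its other coordinates, equals
$$\sqrt R\,(1+o_P(1))+O_P(\mu/\sqrt d).$$
This proves (2). If $n\mu^2/d\to\infty$, the error in (11) is $o_P(n\mu)$, so the HSIC ratio is $\langle V^\dagger,e_1\rangle^2+o_P(1)$.

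The value of $R$ at $u=0$ is immediate, and (12) gives $R\sim R_\infty$ for $u\ge ld$. For the upper bound, drop $u/k$ from the denominator of $R$ and use $(v_1+v_2)^2/(w_1+w_2)\le v_1^2/w_1+v_2^2/w_2$. ∎

*Proof of Corollary 5.* Take $\Delta=1$. By (12), $\nu=o(u\theta)$, and hence also $\sqrt n=o(u\theta)$. Theorem 3 gives
$$\frac{XH_nY_p}{u\theta}=\begin{pmatrix}\Sigma B\\0\end{pmatrix}+o_P(1)$$
in Frobenius norm. The projection onto a singular space is continuous at a matrix with the stated gap, with a modulus that does not depend on the dimension. This proves the first assertion.

For two classes, $B=(v,-v)$, so $V^\dagger$ converges up to sign to $\Sigma v/\|\Sigma v\|$. The limit of the HSIC ratio follows from (11). ∎
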